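# One Client per Parameter: The Capacity of Common Descent for Arriving Clients under Gaussian Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fair federated learning (FL) methods move the model along a common descent direction, so that no client's loss goes up. A server that gives this guarantee should still be able to admit new clients and serve them well. In this work, we determine how many it can admit.

The model has $d$ parameters and lies in a ball, and $K=\lfloor\alpha d\rfloor$ clients arrive one at a time. Their gains over the initial model are smooth, possibly nonconcave functions with a shared initial gradient, perturbed by independent Gaussian linear terms. Each client must reach a gain $\tau$ on arrival, and its gain may never decrease. With high probability as $d\to\infty$, there is a sharp threshold at $\alpha=1$. For $\alpha<1$, a continuous-time version of AdaFed sustains a constant $\tau$. For $\alpha>1$, no online method sustains more than $e^{-\Omega(\sqrt d)}$, whatever its memory and computing power. The order $\sqrt d$ is optimal if $\alpha<2$ or the shared gradient is large enough, although a single model then gives every client a constant gain.

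The collapse survives small violations of monotonicity. For purely Gaussian linear gains, the MGDA and GEM directions collapse much earlier, at $K\asymp d^{1/3}$ and $K\asymp d^{2/3}$.

## 1 Introduction

In FL, a server trains one model for clients that keep their data private (McMahan et al., 2017). When the clients differ, the averaged gradient can increase some of their losses. A standard remedy is to use a direction that is descent for all of them (Hu et al., 2022).

AdaFed (Hamidi & Yang, 2024) refines this remedy by prescribing how fast each loss decreases, with faster rates for larger losses. Its closed form needs linearly independent gradients. Its authors justify this by noting that gradients are random and that parameters far outnumber clients. They also suggest, in their Section 6.1, that a client could join in the middle of training. The newcomer would then improve fastest, while nobody else would lose.

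This suggestion raises three questions. Can it be repeated for a long sequence of newcomers? Are the prescribed rates needed, or does any common descent direction work? And is $K\le d$ an artifact of the closed form? The last seems likely at first, because common descent directions for Gaussian gradients exist up to $K\approx2d$ (Cover, 1965), and beyond that when the clients share a signal.

We show that, under Gaussian heterogeneity, $K\approx d$ is a limit for every method. Past this point, helping a newcomer forces the server to give extra gains to earlier clients. These gains can never be withdrawn. They inflate the model, and the next newcomer is then harder to help.

Our contributions are listed below. They concern the client models of Definition 3.1, and they hold with high probability.

- **A limit for all online methods.** For $\alpha>1$ and arbitrary Lipschitz gains with Gaussian perturbations, no method sustains a gain above $Ce^{-c\sqrt d}$. This remains true if gains may fall by a small constant fraction of $\tau$. If newcomers may wait for $W\le cd$ arrivals, the bound becomes $Ce^{-c\sqrt{d/(W+1)}}$ (Theorem 4.5).
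- **A version of AdaFed reaches the threshold.** For smooth gains and any $\alpha<1$, it sustains a constant gain. It runs in continuous time, on the span of the initial gradients, with a fairness exponent of order $\log K$ (Theorem 5.1).
- **A matching method past the threshold.** For smooth gains, the order $\sqrt{d/(W+1)}$ is attained when $\alpha<2$ or the shared signal is strong enough (Theorem 5.2).
- **The choice of direction matters.** For purely Gaussian linear gains, MGDA and GEM sustain a constant gain only for $O(d^{1/3})$ and $O(d^{2/3})$ clients. Both orders are exact (Theorem 6.1).

## 2 Related Works

One line of work on fair FL changes the objective so that large losses count more (Mohri et al., 2019; Li et al., 2020). Another line, which is ours, constrains the update. FedMGDA+ (Hu et al., 2022) uses the multiple gradient descent algorithm, MGDA (Fliege & Svaiter, 2000; Désidéri, 2012). More recently, Hu et al. (2026) derived convergence to Pareto stationarity for non-conflicting aggregation rules. FedPCD (Irshaid et al., 2026) projects the usual update onto minimum-progress constraints. Our question is what such constraints cost when clients keep arriving.

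The same constraints appear in continual learning. Gradient episodic memory, GEM (Lopez-Paz & Ranzato, 2017), forbids old losses to increase. Orthogonal methods hold old predictions fixed (Farajtabar et al., 2020; Min et al., 2022), and Peng et al. (2023) study learners that stay at common minimizers. Evron et al. (2023) analyze forgetting in separable classification. The general obstacles found by Knoblauch et al. (2020) and Chen et al. (2022) concern computation and memory, neither of which we restrict. Irrevocable gains for arriving agents are also studied in fair division (Kash et al., 2014).

The closest quantitative results concern the perceptron. Its offline capacity is $2d$ (Cover, 1965; Gardner, 1988), while the pseudoinverse rule fits up to $d$ patterns exactly (Personnaz et al., 1985). For linear gains, it is thus classical that exact interpolation works below $d$. To our knowledge, it was not known that every monotone online method fails just above $d$, or at what rate.

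Our proof builds on two geometric ideas. Lemma 4.2 is a nonlinear form of the embedding theorem of Kashin (1977), proved by the usual net argument. Lemma 4.3 is related to embedding theorems for generically perturbed maps. These give injectivity with more than $2d$ coordinates (Sauer et al., 1991), and almost-everywhere injectivity with more than $d$ (Barański et al., 2020). We need a quantitative statement about every point with only $(1+\varepsilon)d$ coordinates, because the server chooses the point.

## 3 Notation and Preliminaries

### 3.1 Notation

We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $y\in\mathbb R^n$, let $|y|_{\rm av}=\frac1n\sum_k|y_k|$.

Models lie in the closed unit ball $\Theta\subset\mathbb R^d$, and the initial model is $\theta_0=0$. Except in Theorem 6.1, $K=\lfloor\alpha d\rfloor$ for a fixed $\alpha>0$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Constants depend only on $\alpha$ and on the parameters $l,s,L$ below.

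### 3.2 Preliminaries and Definitions

**Definition 3.1 (Clients).** The loss $f_k$ of client $k$ is a strictly decreasing function of its *gain*
$$u_k(\theta)=\xi_k\cdot\theta+\psi_k(\theta).$$
The vectors $\xi_k\sim N(0,I_d)$ are independent, and the functions $\psi_k$ are deterministic with $\psi_k(0)=0$.

- In the **Lipschitz model**, each $\psi_k$ is $l$-Lipschitz on $\Theta$, where $l\ge1$.
- In the **smooth model**, each $\nabla\psi_k$ is $L$-Lipschitz, where $L\ge1$. Moreover, $\nabla\psi_k(0)=\mu$ for a shared signal $\mu$ of norm $s$.

No convexity is assumed. The smooth model is a Lipschitz model with $l=s+L$. Its initial gradients $g_k=\mu+\xi_k$ satisfy
$$\|\nabla u_k(\theta)-g_k\|\le L\|\theta\|,\qquad |u_k(\theta)-g_k\cdot\theta|\le L\|\theta\|^2/2. \tag{1}$$
We write $G_t=[g_1,\dots,g_t]$ and denote its column span by $S_t$. Along any fixed unit direction the perturbation has variance one, so a large $s$ describes clients that mostly agree.

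Two examples have $u_k(\theta)=g_k\cdot\theta-\theta^\top\Sigma_k\theta/2$ with $\|\Sigma_k\|\le L$.

- **Classification.** If label times feature has law $N(g_k,\Sigma_k)$ on client $k$, its expected exponential loss is $f_k=e^{-u_k}$.
- **Regression.** If $\mathbb E[xx^\top]=\Sigma_k$ and $\mathbb E[yx]=g_k$ on client $k$, half its mean squared error is $f_k=f_k(0)-u_k$.

Client $t$ arrives at time $t$. An *online method* then chooses $\theta_t\in\Theta$ as a measurable function of $\xi_1,\dots,\xi_t$ and an independent random seed. It may know $K$ and all the $\psi_k$ in advance.

For any online method, put $\zeta_t=\xi_t\cdot\theta_{t-1}/\|\theta_{t-1}\|$, using a fixed unit vector when $\theta_{t-1}=0$. Given the past, $\zeta_t$ is standard normal, so these variables are independent. With $\omega_t=l+|\zeta_t|$, we have
$$|u_t(\theta_{t-1})|\le\omega_t\|\theta_{t-1}\|,\qquad\text{and w.h.p.}\quad\sum_{t\le K}\omega_t^2\le6l^2K. \tag{2}$$

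We use the discrete Grönwall inequality: if $x_0\le a$ and $x_t\le a+\sum_{k\le t}b_kx_{k-1}$, with all terms nonnegative, then $x_t\le a\exp(\sum_{k\le t}b_k)$. We also use two standard Gaussian estimates.

**Lemma 3.2** (Gordon, 1988; Davidson & Szarek, 2001). Let $Z$ be a $p\times q$ standard Gaussian matrix. Let $T$ be a closed set of unit vectors in $\mathbb R^q$, and put $w(T)=\mathbb E\max_{\lambda\in T}z\cdot\lambda$ for $z\sim N(0,I_q)$. For $x>0$, each of the bounds
$$\|Z\|\le\sqrt p+\sqrt q+x,\qquad\min_{\lambda\in T}\|Z\lambda\|\ge\sqrt{p-1}-w(T)-x$$
holds with probability at least $1-e^{-x^2/2}$.

The next lemma is a routine consequence, proved in Appendix A.

**Lemma 3.3.** For each $\alpha$ there is $s_0(\alpha)$, equal to zero when $\alpha<2$, with the following property. In the smooth model with $s\ge s_0(\alpha)$, there is a constant $\kappa\in(0,1)$ such that w.h.p., for every $t\le K$ and every $y\in\mathbb R^t_+$, some $v$ satisfies
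$$g_k\cdot v\ge y_k\ \text{ for all }k\le t,\qquad\|v\|\le\frac{\|y\|}{\kappa\sqrt d}.$$

## 4 Motivation and Methodology

Section 4.1 states the requirements and explains why they conflict. Section 4.2 proves the limit.

### 4.1 Motivation

Fix a level $\tau>0$, a tolerance $\delta\ge0$, and an integer waiting time $W\ge0$. We ask two things of the server.

- *Condition (H), no harm:* $u_k(\theta_{t'})\ge u_k(\theta_t)-\delta\tau$ whenever $k+W\le t\le t'\le K$.
- *Condition (C), catch-up:* $u_k(\theta_t)\ge\tau$ whenever $k+W\le t\le K$.

**Definition 4.1.** A run *sustains* $\tau$ if it satisfies both conditions.

The basic case is $\delta=W=0$. Condition (H) then says that no admitted client's loss ever increases. Any amount of training may take place between two arrivals.

Each condition is easy to meet alone. Condition (H) holds for a model that never moves. For Condition (C), apply Lemma 3.3 with $y=2\tau\mathbf 1$. This gives $\|v\|\le2\tau\sqrt\alpha/\kappa$. By (1), for a small constant $\tau$, the model $v$ lies in $\Theta$ and gives every present client gain at least $\tau$. A server that knew all future clients could even meet both conditions, by deploying the final such model from the start.

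The difficulty is to meet both conditions online. We first explain it informally for linear gains.

Once $(1+\varepsilon)d$ clients are present, Kashin's theorem says that every step $v$ changes their gains by at least $c\|v\|$ on average, in absolute value. Condition (H) forces all these changes to be increases. With constant probability, a newcomer arrives with gain below $-\|\theta\|$. Repairing this takes a step of length at least about $\|\theta\|/\sqrt d$, which multiplies the average gain by $1+c/\sqrt d$. After $\varepsilon d$ arrivals, the average gain has grown by a factor $e^{c'\sqrt d}$. Since it is bounded, it must have started exponentially small.

For nonlinear gains, the first step of this argument can fail. A map from $\mathbb R^d$ to fewer than $2d$ dimensions can have self-intersections that survive perturbation. The server might then jump between distant models that look the same to the earlier clients. We show that such jumps offer too few choices to be useful.

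### 4.2 Methodology

Throughout this subsection we work in the Lipschitz model with $\alpha>1$ and $d$ large. Set
$$\varepsilon=\min\{1,(\alpha-1)/4\},\qquad n=\lceil(1+\varepsilon)d\rceil\le2d,\qquad\Lambda=l+3.$$
Let $U(\theta)=(u_1(\theta),\dots,u_n(\theta))$ be the gains of the first $n$ clients.

Let $\mathcal E$ be the event $\|[\xi_1,\dots,\xi_n]\|\le3\sqrt n$. It fails with probability at most $e^{-d/2}$. On $\mathcal E$,
$$|U(\theta)-U(\theta')|_{\rm av}\le\Lambda\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta. \tag{3}$$

The set $\{|y|_{\rm av}\le x\}\subset\mathbb R^n$ has volume $(2nx)^n/n!\le(2ex)^n$. Hence a Gaussian vector $Y$ with any mean and covariance $\rho^2I_n$ satisfies
$$\mathbb P(|Y|_{\rm av}\le x)\le(3x/\rho)^n. \tag{4}$$
Finally, an $h$-separated subset of a $j$-dimensional ball of radius $R$ has at most $(1+2R/h)^j$ points.

#### 4.2.1 *Phase* 1, the early clients nearly determine the model

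We first show that their gains determine its norm up to constants.

**Lemma 4.2.** There is a constant $c_0\in(0,1)$ such that, on $\mathcal E$ and outside an event of probability at most $de^{-d}$,
$$|U(\theta)|_{\rm av}\ge c_0\|\theta\|\qquad\text{whenever }2^{-d}\le\|\theta\|\le1.$$

*Proof.* Fix $R\in\{1,\frac12,\dots,2^{1-d}\}$. Take a maximal $c_0R$-separated subset of the shell $R/2\le\|\theta\|\le R$. It has at most $(3/c_0)^d$ points.

If a point of the shell has $|U|_{\rm av}\le c_0R$, then by (3) a net point has $|U|_{\rm av}\le(1+\Lambda)c_0R$. By (4), the latter has probability at most
$$(3/c_0)^d\big(6(1+\Lambda)c_0\big)^n\le\big(108(1+\Lambda)^2c_0^{\varepsilon}\big)^d.$$
This is at most $e^{-d}$ for small $c_0$. Summing over the $d$ shells completes the proof. ∎

Next, we control the sets of models that give almost the same gains. For $R>0$, $\eta\in(0,1/3]$ and $y\in\mathbb R^n$, let
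$$V(y)=\{\theta\in\Theta:\ \|\theta\|\le R,\ |U(\theta)-y|_{\rm av}\le\eta R\}.$$

**Lemma 4.3.** There is a constant $A_0>1$ with the following property. Fix $R$, $\eta$ and $A\ge A_0$, and suppose that
$$r:=\left\lceil\frac{6\log(3/\eta)}{\varepsilon\log A}\right\rceil\le\sqrt d.$$
On $\mathcal E$ and outside an event of probability at most $e^{-d}$, every set $V(y)$ lies within distance $2A\eta R$ of some linear subspace of dimension at most $r$.

*Proof.* Put $h=\eta R$, $\Lambda'=2+2\Lambda$ and $A_0=(180\Lambda'^2)^{2/\varepsilon}$. Let $\mathcal N$ be a maximal $h$-separated subset of $\{\theta\in\Theta:\|\theta\|\le R\}$, so that $|\mathcal N|\le(3/\eta)^d$.

Call a sequence $x_0,\dots,x_r\in\mathcal N$ a *chain* if, for each $j\in[r]$, the distance $\rho_j$ from $x_j$ to $F_j=\operatorname{span}(x_0,\dots,x_{j-1})$ is at least $Ah$. Call a chain *bad* if $|U(x_j)-U(x_0)|_{\rm av}\le\Lambda'h$ for every $j$. We bound the expected number of bad chains.

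Fix a chain, and condition on the projections of $\xi_1,\dots,\xi_n$ onto $F_j$. This determines $U(x_0),\dots,U(x_{j-1})$, and leaves $U(x_j)$ Gaussian with covariance $\rho_j^2I_n$. By (4), the chain is bad with probability at most
$$\prod_{j=1}^r(3\Lambda'h/\rho_j)^n.$$

Now fix $x_0,\dots,x_{j-1}$ and count the choices of $x_j$. The ball of radius $R$ in $F_j$ is covered by $(3/\eta)^r$ balls of radius $h$. A net point within distance $\rho\ge h$ of $F_j$ lies within $\rho+h$ of one of their centers. There are therefore at most $(3/\eta)^r(5\rho/h)^d$ such points. Grouping the choices according to $2^iAh\le\rho_j<2^{i+1}Ah$ gives
$$\begin{aligned}
\sum_{x_j}\Big(\frac{3\Lambda'h}{\rho_j}\Big)^n
&\le(3/\eta)^r\sum_{i\ge0}(10\cdot2^iA)^d\Big(\frac{3\Lambda'}{2^iA}\Big)^n\\
&\le(3/\eta)^r\big(180\Lambda'^2A^{-\varepsilon}\big)^d\\
&\le(3/\eta)^rA^{-\varepsilon d/2}.
\end{aligned}$$
The second line uses $\varepsilon d\le n-d\le d$.

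Summing successively over $x_r,\dots,x_0$, the expected number of bad chains is at most
$$(3/\eta)^{d+r^2}A^{-\varepsilon dr/2}\le(3/\eta)^{2d-3d}\le e^{-d}.$$

Suppose that $\mathcal E$ holds and no chain is bad. For a nonempty $V(y)$, let $\widetilde V$ consist of the net points within distance $h$ of it. By (3), any two of them have gains within $\Lambda'h$ of each other in $|\cdot|_{\rm av}$.

Pick a point of $\widetilde V$. Keep adding points of $\widetilde V$ at distance at least $Ah$ from the span of those already picked. This stops with at most $r$ points, since otherwise we would obtain a bad chain. All of $V(y)$ lies within $(A+1)h\le2Ah$ of their span. ∎

We will use this lemma twice.

- With $A=\eta^{-1/2}$, it gives a subspace of dimension at most $r_1=\lceil24/\varepsilon\rceil$, at distance at most $2\sqrt\eta R$.
- With $A=A_0$, it gives a subspace of dimension at most $r_2=O(\log(1/\eta))$, at distance at most $2A_0\eta R$.

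#### 4.2.2 *Phase* 2, newcomers force the gains to grow

**Lemma 4.4.** There are constants $c_1\in(0,1)$ and $B_0\in\mathbb N$, and an event $\mathcal G\subset\mathcal E$ determined by the first $n$ clients, such that $\mathbb P(\mathcal G^c)\le e^{-d/3}$ and the following holds.

Fix an outcome in $\mathcal G$ and a model $\theta\in\Theta$ with $\phi:=|U(\theta)|_{\rm av}\ge2^{-d/2}$. Take $B$ fresh clients, where $B_0\le B\le d$. With probability at least $1-e^{-c_1B}$, every $\theta'\in\Theta$ that gives all of them nonnegative gain satisfies
$$|U(\theta')-U(\theta)|_{\rm av}\ge c_1\sqrt{B/d}\;\phi.$$

*Proof.* Define
$$c_2=\frac{c_0}{8\Lambda},\qquad M=\frac{2(l+1)}{c_2},\qquad p=\tfrac12\,\mathbb P\big(N(0,1)\le-M\big)^{r_1}.$$
Let $\eta=c_3\sqrt{B/d}$, where the constant $c_3\le\min\{c_0/8,\ A_0^{-2},\ c_2^2/16\}$ will be reduced once more below.

Let $\mathcal G$ be the event that $\mathcal E$ and the conclusions of Lemmas 4.2 and 4.3 hold. We require the latter for both choices of $A$, every $B\in[d]$, and every power of two $R\in[2^{-d},2^d]$. Each case has $r=O(\log d)\le\sqrt d$, and there are $O(d^2)$ cases. Thus $\mathbb P(\mathcal G^c)\le e^{-d/3}$.

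Choose the power of two $R\in[2\phi/c_0,4\phi/c_0)$. Let $E_1$ and $E_2$ be the two subspaces for $V(U(\theta))$. They do not depend on the fresh clients.

Suppose that $\theta'$ gives all fresh clients nonnegative gain and that
$$|U(\theta')-U(\theta)|_{\rm av}\le\eta R. \tag{5}$$
Since $\eta R\le\phi/2$, we have $\phi/2\le|U(\theta')|_{\rm av}\le3\phi/2$. By (3) and Lemma 4.2, $c_2R\le\|\theta'\|\le R$. In particular, $\theta'\in V(U(\theta))$.

Write $\theta'=v_1+v_2+v_3$, where $v_1$ is its projection onto $E_1$ and $v_1+v_2$ is its projection onto $E_1+E_2$. Then
$$\|v_1\|\ge c_2R/2,\qquad\|v_2\|\le2\sqrt\eta R,\qquad\|v_3\|\le2A_0\eta R. \tag{6}$$

Let $Z$ be the $B\times d$ matrix whose rows are the fresh vectors $\xi_j$. Fix an orthonormal basis $(e_i)$ of $E_1$. Consider the following two events, neither of which involves $\theta'$.

(i) For each sign vector $(\sigma_i)$, at least $pB$ fresh clients satisfy $\sigma_i\,\xi_j\cdot e_i\le-M$ for all $i$.

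(ii) We have $\|Z\|\le3\sqrt d$, and the restriction of $Z$ to $E_1+E_2$ has norm at most $2\sqrt B+\sqrt{r_1+r_2}$.

By Chernoff's bound and Lemma 3.2, both hold except with probability $2^{r_1}e^{-pB/4}+2e^{-B/2}$.

Apply (i) to the signs of the coordinates of $v_1$. At least $pB$ clients have $\xi_j\cdot v_1\le-M\|v_1\|\le-(l+1)R$. Their gains are nonnegative, so they also have $\xi_j\cdot\theta'\ge-lR$. Therefore
$$\|Z(v_2+v_3)\|\ge\sqrt{pB}\,R.$$
On the other hand, (ii) and (6) give
$$\|Z(v_2+v_3)\|\le\Big(2\sqrt\eta\,\big(2+\sqrt{r_1+r_2}\big)+6A_0c_3\Big)\sqrt B\,R.$$
Since $\eta\le c_3$ and $r_2=O(\log(1/\eta))$, the bracket is smaller than $\sqrt p$ once $c_3$ is small enough. This contradiction rules out (5).

Finally, $\eta R\ge c_3\sqrt{B/d}\,\phi$. Take $c_1=\min\{c_3,p/8\}$, and take $B_0\ge4/c_1$ large enough that the failure probability is at most $e^{-c_1B}$. ∎

Applying this lemma to successive groups of newcomers gives our main result.

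**Theorem 4.5.** Consider the Lipschitz model with $\alpha>1$. There are constants $c,C,\delta_0>0$, depending only on $\alpha$ and $l$, such that the following holds for large $d$. If $0\le\delta\le\delta_0$, $0\le W\le\varepsilon d$, and
$$\tau>C\exp\left(-c\sqrt{\frac d{W+1}}\right),$$
then every online method sustains $\tau$ with probability at most $e^{-\sqrt d}$.

*Proof.* Put
$$B^*=\max\{W,B_0\},\qquad\delta_0=\frac{\varepsilon c_1^2}{1152},\qquad J=\left\lfloor\frac{\varepsilon c_1}{72}\sqrt{d/B^*}\right\rfloor.$$
Take $C=2\Lambda$ and $c=\varepsilon c_1\log2/(72\sqrt{B_0})$. The hypothesis then implies $2^J\tau>\Lambda$ and $\tau\ge2^{-d/2}$.

*The schedule.* Starting at time $t_0=n+W$, divide the arrivals into stages $j=0,\dots,J-1$. Stage $j$ consists of $N_j$ blocks of $B_j+W$ arrivals, where
$$B_j=\max\Big\{B^*,\ \big\lceil d\,(16\delta2^{-j}/c_1)^2\big\rceil\Big\},\qquad\eta_j=c_1\sqrt{B_j/d},\qquad N_j=\lceil8/\eta_j\rceil.$$
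We have $B_0\le B_j\le d$ and $\delta\le2^j\eta_j/16$. The number of arrivals used is at most
$$\sum_j2B_jN_j\le\frac{18}{c_1}\sum_j\sqrt{B_jd}\le\frac{36}{c_1}J\sqrt{B^*d}+\frac{576}{c_1^2}\delta d\le\varepsilon d.$$
So the schedule ends by time $(1+3\varepsilon)d+1\le K$.

*Exceptional blocks.* For a block starting at time $t$, consider Lemma 4.4 with the model $\theta_t$ and the clients $t+1,\dots,t+B_j$. Call the block *exceptional* if the hypotheses of the lemma hold and its conclusion fails.

Given the past, a block is exceptional with probability at most $e^{-c_1B_j}$. The probability that at least half the blocks of stage $j$ are exceptional is therefore at most
$$2^{N_j}e^{-c_1B_jN_j/2}\le e^{-c_1B_jN_j/4}\le e^{-2\sqrt d}.$$
Outside an event of probability $e^{-d/3}+Je^{-2\sqrt d}\le e^{-\sqrt d}$, the event $\mathcal G$ holds and fewer than half the blocks of each stage are exceptional. We show that the run then cannot sustain $\tau$.

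*Doubling.* Suppose that it does. For $t\ge t_0$, the first $n$ gains are at least $\tau$, so $\phi_t=|U(\theta_t)|_{\rm av}$ is their mean. For $t'\ge t\ge t_0$, Condition (H) gives
$$\phi_{t'}-\phi_t\ge-\delta\tau,\qquad\phi_{t'}-\phi_t\ge|U(\theta_{t'})-U(\theta_t)|_{\rm av}-2\delta\tau. \tag{7}$$

Assume that $\phi\ge2^j\tau$ at the start of stage $j$, as is true for $j=0$. By (7), $\phi\ge2^{j-1}\tau$ at all later times.

At the end of a block, Condition (C) gives its first $B_j$ clients positive gain. A nonexceptional block therefore increases $\phi$ by at least
$$\eta_j2^{j-1}\tau-2\delta\tau\ge\tfrac38\eta_j2^j\tau.$$
An exceptional block decreases it by at most $\delta\tau\le\frac1{16}\eta_j2^j\tau$. Over the stage, $\phi$ increases by at least
$$N_j\big(\tfrac3{16}-\tfrac1{32}\big)\eta_j2^j\tau\ge2^j\tau.$$

By induction, $\phi\ge2^J\tau>\Lambda$ at the end of the schedule. But (3) gives $\phi\le\Lambda$ on $\Theta$, a contradiction. ∎

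**Remark 4.6 (The ball).** Any fixed radius $r$ reduces to radius one on replacing $u_k(\theta)$ by $u_k(r\theta)/r$. In the two examples of Section 3.2, the ball can be dropped if $\Sigma_k\succeq\sigma I$ for a constant $\sigma>0$. Indeed, on $\mathcal E$, nonnegative gains for the first $n$ clients force $\|\theta\|\le2(s+3)/\sigma$, and the proof uses only times $t\ge t_0$.

**Remark 4.7 (Finite datasets).** The Lipschitz assumption enters only through (3) and the bound $\psi_k(\theta)\le l\|\theta\|$. So the collapse also holds w.h.p. for empirical exponential losses with a fixed number $b$ of independent signed samples $x_{k,i}\sim N(\mu,bI_d)$ per client.

To see this, let $g_k$ be the sample mean. Condition on the deviations $z_{k,i}=x_{k,i}-g_k$, which are independent of it. Then
$$\psi_k(\theta)=\mu\cdot\theta-\log\Big(\tfrac1b\sum_ie^{-z_{k,i}\cdot\theta}\Big)\le s\|\theta\|$$
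by Jensen's inequality. By Lemma 3.2, w.h.p. $\frac1n\sum_{k\le n}\max_i|z_{k,i}\cdot v|\le3b\|v\|$ for all $v$. This gives (3) with $l=s+3b$.

## 5 The AdaFed algorithm with arriving clients

For positive losses with linearly independent gradients, AdaFed finds a vector $\mathfrak d$ in their span such that $\nabla f_k\cdot\mathfrak d$ is proportional to $f_k^\gamma$ (Hamidi & Yang, 2024, Section 4.2).

We apply it to the losses $e^{-u_k}$, restricted to $S_t$, in the limit of small steps. With $\beta=\gamma-1$, the update $-\mathfrak d$ is a positive multiple of the solution of
$$v\in S_t,\qquad\nabla u_k(\theta)\cdot v=e^{-\beta u_k(\theta)}\quad\text{for all }k\le t. \tag{8}$$
In the classification example, $e^{-u_k}$ is the loss itself. If each $\Sigma_k$ is a multiple of the identity, the gradients stay in $S_t$ and the restriction changes nothing.

> **Algorithm 1: AdaFed with arrivals**
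>
> **Input:** level $\tau$ and exponent $\gamma>1$. Set $\theta_0=0$.
>
> **For** $t=1,\dots,K$:
> 1. Client $t$ sends $g_t$, and the server forms $S_t$.
> 2. Starting from $\theta_{t-1}$, follow $\dot\theta=v(\theta)$ from (8) for as long as $u_t(\theta)<\tau$.
> 3. Deploy the endpoint as $\theta_t$. If the flow cannot be completed inside $\Theta$, keep $\theta_t=\theta_{t-1}$.

**Theorem 5.1.** Consider the smooth model with $\alpha<1$. There is a constant $\tau_0>0$ such that, if
$$0<\tau\le\tau_0\qquad\text{and}\qquad\gamma\ge1+\frac{\log(K+1)}\tau,$$
then w.h.p. Algorithm 1 sustains $\tau$ with $\delta=W=0$. Moreover, each client's loss is nonincreasing along the whole trajectory from the moment it arrives.

*Proof.* Put $\kappa=(1-\sqrt\alpha)/2$ and $r_0=\kappa/(2L)$. Projecting $G_K$ onto a hyperplane orthogonal to $\mu$ gives a standard Gaussian matrix. By Lemma 3.2, w.h.p. the smallest singular value of $G_K$, and hence of every $G_t$, is at least $\kappa\sqrt d$. Assume this and (2).

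For $\theta,v\in S_t$ with $\|\theta\|\le r_0$, inequality (1) and $t\le d$ give
$$\big\|(\nabla u_k(\theta)\cdot v)_{k\le t}\big\|\ge\tfrac\kappa2\sqrt d\,\|v\|,\qquad\big\|(u_k(\theta))_{k\le t}\big\|\ge\tfrac\kappa2\sqrt d\,\|\theta\|. \tag{9}$$
The first bound shows that (8) has a unique solution, locally Lipschitz in $\theta$. So the flow exists as long as $\|\theta\|<r_0$. We follow the run up to the first time, if any, at which $\|\theta\|=r_0$.

By (8), all the quantities $e^{\beta u_k}$ for present clients increase at the same rate $\beta$. A newcomer needs an increase of at most $e^{\beta\tau}$, however poor its initial gain is. Each admission therefore takes finite time and adds at most $e^{\beta\tau}$ to every $e^{\beta u_k}$. After client $k$ arrives, we always have
$$u_k(\theta_{k-1})\le u_k(\theta)\le\max\{u_k(\theta_{k-1}),\tau\}+\frac{\log(K+1)}\beta.$$
By (2) and the choice of $\gamma$, this implies $|u_k(\theta)|\le2\tau+\omega_k\|\theta_{k-1}\|$.

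During admission $t$, the second bound in (9) now gives
$$\|\theta\|^2\le\frac{32\tau^2}{\kappa^2}+\frac8{\kappa^2d}\sum_{k\le t}\omega_k^2\|\theta_{k-1}\|^2.$$
Grönwall's inequality and (2) yield
$$\|\theta\|^2\le\frac{32\tau^2}{\kappa^2}\exp\big(48l^2/\kappa^2\big).$$
For a small enough constant $\tau_0$, this is less than $r_0^2$. The radius $r_0$ is thus never reached, and every admission is completed. All present clients' gains increase along the flow, which proves both conditions. ∎

### 5.1 Results past the threshold

For $K>d$, system (8) is overdetermined. A different method shows that the exponent in Theorem 4.5 has the right order.

**Theorem 5.2.** Consider the smooth model with $\alpha>1$ and $s\ge s_0(\alpha)$, which allows every $s$ when $\alpha<2$. There are constants $c,C>0$ such that, for every $0\le W\le d$, some online method w.h.p. sustains
$$\tau=c\exp\left(-C\sqrt{\frac d{W+1}}\right)$$
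with $\delta=0$.

The proof is in Appendix B. Under these assumptions, and for $W=o(d)$ and $\delta\le\delta_0$, Theorems 4.5 and 5.2 show that the best sustainable level is
$$\exp\Big(-\Theta\big(\sqrt{d/(W+1)}\big)\Big).$$
In particular, a constant level past the threshold requires newcomers to wait for $\Omega(d)$ further arrivals.

## 6 AdaFed features and a comparative analysis with MGDA and GEM

### 6.1 AdaFed features

The proof of Theorem 5.1 gives a second reason to prescribe the rates of descent. Besides speeding up the worst client, it slows down the clients that are already served. Over the entire run, a client receives at most $\log(K+1)/(\gamma-1)$ beyond the larger of $\tau$ and its gain on arrival. Limiting this surplus keeps the model small enough to serve later clients.

### 6.2 Comparison with MGDA and GEM

Directions defined by inequalities place no such limit on the surplus. We measure the effect in the simplest case, where $\psi_k=0$ and $u_k(\theta)=g_k\cdot\theta$ with $g_k\sim N(0,I_d)$. When client $t$ arrives, each method moves along its direction until that client has gain at least $\tau$.

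- **MGDA** uses the minimum-norm point of the convex hull of $g_1,\dots,g_t$.
- **GEM** uses the projection of $g_t$ onto the cone $\{v:g_k\cdot v\ge0\text{ for all }k<t\}$. This gives the shortest harmless step that serves the newcomer.

Both trajectories scale linearly with $\tau$. Let $\tau_{\max}$ be the largest level for which the trajectory stays in $\Theta$.

**Theorem 6.1.** Suppose that $\psi_k=0$, $K\to\infty$ and $K\le d/\log^2d$. Put $x=K^{3/2}/\sqrt d$ for MGDA and $x=K^{3/2}/d$ for GEM. There are absolute constants $c,C>0$ such that w.h.p.
$$e^{cx}\le1+\frac1{\tau_{\max}}\le2e^{Cx}.$$

The proof is in Appendix C. Table 1 collects the results for this case.

*Table 1: Number of clients served at a constant level, for $\psi_k=0$ and $\delta=W=0$.*

| Method | Capacity | Source |
|---|---|---|
| MGDA | order $d^{1/3}$ | Theorem 6.1 |
| GEM | order $d^{2/3}$ | Theorem 6.1 |
| Algorithm 1 | $\alpha d$ for every $\alpha<1$ | Theorem 5.1 |
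| Any online method | below $\alpha d$ for every $\alpha>1$ | Theorem 4.5 |
| All clients known in advance | $\alpha d$ for every $\alpha<2$ | Cover (1965), Gardner (1988), Lemma 3.3 |

## 7 Conclusion

We studied how many arriving clients a server can serve without harming earlier ones. For smooth gains with Gaussian heterogeneity, the threshold is one client per parameter. A continuous-time version of AdaFed keeps a constant guarantee below it. Above it, the guarantee of every online method is exponentially small in $\sqrt d$, even when one model would serve everybody well.

The results are asymptotic, and the constants are not optimized. They leave open the case $\alpha=1$, the exact constant in the exponent, and the extension to non-Gaussian heterogeneity.

## A Proof of Lemma 3.3

We first show that w.h.p.
$$\|G_K\lambda\|\ge\kappa\sqrt d\,\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^K_+. \tag{10}$$
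Write $\mu=se$ with $\|e\|=1$. The projection $Z$ of $G_K$ onto $e^\perp$ is a standard Gaussian $(d-1)\times K$ matrix, and $\|G_K\lambda\|\ge\|Z\lambda\|$.

**Case 1: $\alpha<2$.** The set $T$ of nonnegative unit vectors has $w(T)\le\mathbb E\|z_+\|\le\sqrt{K/2}$. Lemma 3.2 gives (10).

**Case 2: $\alpha\ge2$.** Choose $M>0$ with $\alpha\,\mathbb E(|z_1|-M)_+^2\le1/16$, and set $s_0=12M\sqrt\alpha$. Let $T$ consist of the nonnegative unit vectors with $\|\lambda\|_1\le3\sqrt K/s$. Splitting each coordinate of $z$ at magnitude $M$ gives
$$w(T)\le3M\sqrt K/s+\sqrt d/4\le\sqrt d/2.$$
Lemma 3.2 therefore handles $\lambda\in T$. For the remaining nonnegative unit vectors, w.h.p.
$$e\cdot G_K\lambda\ge s\|\lambda\|_1-\|(e\cdot\xi_k)_{k\le K}\|\ge3\sqrt K-2\sqrt K\ge\sqrt d.$$
This proves (10).

Now put $\rho=\|y\|/(\kappa\sqrt d)$, and let $\lambda$ range over probability vectors in $\mathbb R^t$. By the minimax theorem and (10),
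$$\max_{\|v\|\le\rho}\min_\lambda\lambda\cdot(G_t^\top v-y)=\min_\lambda\big(\rho\|G_t\lambda\|-\lambda\cdot y\big)\ge0.$$
A maximizer $v$ has the required properties. ∎

## B Proof of Theorem 5.2

Let $B=W+1$. The server updates only at times $t$ divisible by $B$. At such a time, with current model $\theta$, it computes the shortfalls $a_k=(\tau-u_k(\theta))_+$ for $k\le t$. It then finds the shortest $v$ satisfying
$$g_k\cdot v\ge a_k+\|a\|/\sqrt K\qquad\text{for all }k\le t,$$
and moves to $\theta+v$. If no such $v$ exists, or if $\theta+v\notin\Theta$, it keeps $\theta$.

Assume (2) and the conclusion of Lemma 3.3. Then $v$ exists and $\|v\|\le2\|a\|/(\kappa\sqrt d)$.

Put $r_0=\kappa/(2L\sqrt\alpha)$. If the segment from $\theta$ to $\theta+v$ lies in the ball of radius $r_0$, then (1) gives, along this segment,
$$\nabla u_k\cdot v\ge a_k+\frac{\|a\|}{\sqrt K}-Lr_0\|v\|\ge a_k.$$
The update then harms nobody and brings every present client to level $\tau$. It remains to keep the run inside this ball.

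Suppose that all earlier updates stayed inside it. Only the latest group $I$ of $B$ clients can have shortfalls, and the model has not changed since they arrived. By (2), $a_k\le\omega_k(\tau+\|\theta\|)$ for $k\in I$. Therefore
$$\tau+\|\theta+v\|\le(\tau+\|\theta\|)\left(1+\frac{2\|(\omega_k)_{k\in I}\|}{\kappa\sqrt d}\right).$$
There are at most $K/B$ groups. By Cauchy–Schwarz and (2), the product of all these factors is at most
$$\exp\left(\frac2{\kappa\sqrt d}\sqrt{\frac KB}\sqrt{6l^2K}\right)\le\exp\big(C\sqrt{d/B}\big).$$
With $\tau=r_0\exp(-C\sqrt{d/B})$, induction keeps every update inside the ball.

Each client of a complete group is served within $W$ arrivals. A client in a final incomplete group has $k+W>K$, so the conditions require nothing for it. ∎

## C Proof of Theorem 6.1

We run each method in $\mathbb R^d$ at level one, so that $1/\tau_{\max}=\max_t\|\theta_t\|$. We take $l=1$ in (2).

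By Lemma 3.2, w.h.p. $\|G_K^\top G_K/d-I\|=o(1)$. In particular,
$$\tfrac12\sqrt d\,\|v\|\le\|G_t^\top v\|\le2\sqrt d\,\|v\|\qquad\text{for all }t\le K,\ v\in S_t. \tag{11}$$

Normalize the direction $v_t\in S_t$ by $g_t\cdot v_t=1$. The update is then
$$\theta_t=\theta_{t-1}+a_tv_t,\qquad a_t=(1-\zeta_t\|\theta_{t-1}\|)_+.$$
Let $y^{(t)}=G_{t-1}^\top v_t\ge0$ be the surplus given to earlier clients per unit of help to the newcomer.

Put $m=\lceil K/2\rceil$. Set $\nu=1$ for MGDA and $\nu=d^{-1/2}$ for GEM, so that $x=\nu K^{3/2}/\sqrt d$. We first show that w.h.p.
$$\|y^{(t)}\|\le C\nu\sqrt K\quad\text{for all }t\le K,\qquad\frac1m\sum_{k\le m}y^{(t)}_k\ge c\nu\quad\text{for all }m<t\le K. \tag{12}$$

### C.1 The surplus of MGDA

The MGDA direction is a positive multiple of the shortest vector $w_t$ with $G_t^\top w_t\ge\mathbf1$. Comparing with the solution of $G_t^\top w=\mathbf1$ in $S_t$, we get $\|w_t\|\le2\sqrt{K/d}$ from (11).

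Given $w_{t-1}$ of this size, the event $g_t\cdot w_{t-1}\ge1$ has probability at most $e^{-d/(8K)}$. Since $K\le d/\log^2d$, w.h.p. it occurs for no $t$.

The new constraint is thus always violated by $w_{t-1}$, so it is active at $w_t$. Hence $v_t=w_t$. Every entry of $y^{(t)}$ is at least one, and (11) gives $\|y^{(t)}\|\le4\sqrt K$.

### C.2 The surplus of GEM

Write $G=G_{t-1}$ and $z=G^\top g_t$. Given $g_t$, the entries of $z$ are independent $N(0,\|g_t\|^2)$ variables. Gaussian concentration and a union bound give, w.h.p. for all $t$,
$$\|z\|\le C\sqrt{Kd},\qquad\text{and}\qquad\sum_{k\le m}(z_k)_+\ge m\sqrt d/4\quad\text{if }t>m.$$

The projection of $g_t$ onto the cone has the form $q=g_t+G\lambda$ with $\lambda\ge0$. It satisfies $g_t\cdot q=\|q\|^2$, so $v_t=q/\|q\|^2$.

The cone contains $S_{t-1}^\perp$. Therefore $\|G\lambda\|$ is at most the norm of the projection of $g_t$ onto $S_{t-1}$. By (11),
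$$\|G\lambda\|\le2\|z\|/\sqrt d,\qquad\|\lambda\|\le4\|z\|/d.$$
It follows that $d/2\le\|q\|^2\le2d$.

Put $E=G^\top G/d-I$. Then $G^\top q=z+d\lambda+dE\lambda$, and this vector is nonnegative. Consequently,
$$\|G^\top q\|\le9\|z\|,\qquad(G^\top q)_k\ge(z_k)_+-d\,|(E\lambda)_k|.$$
The errors sum to at most $4\sqrt K\|E\|\|z\|=o(K\sqrt d)$. Dividing by $\|q\|^2$ proves (12).

### C.3 From surplus to growth

**Lower bound.** For $t\ge m$, let $\phi_t$ be the mean gain of the first $m$ clients, and put $\Psi_t=1+\frac13\sqrt{K/d}\,\phi_t$. This sequence is nondecreasing, and (11) gives $1\le\Psi_t\le1+\|\theta_t\|$.

If $t>m$ and $\zeta_t\le-1$, then $a_t\ge1+\|\theta_{t-1}\|\ge\Psi_{t-1}$. By (12),
$$\Psi_t\ge\big(1+\tfrac c3\nu\sqrt{K/d}\big)\Psi_{t-1}.$$
W.h.p. at least $K/20$ indices $t>m$ have $\zeta_t\le-1$. Hence $1+\|\theta_K\|\ge e^{c'x}$.

**Upper bound.** Let $R_t=1+\max_{j\le t}\|\theta_j\|$. For $k\le t$,
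$$u_k(\theta_t)=\max\{1,\zeta_k\|\theta_{k-1}\|\}+\sum_{k<j\le t}a_jy_k^{(j)}.$$
The first term is at most $\omega_kR_t$, and $a_j\le\omega_jR_{j-1}$. Since $\theta_t\in S_t$, inequalities (2), (11) and (12) give
$$\tfrac12\sqrt d\,\|\theta_t\|\le\sqrt{6K}\,R_t+C\nu\sqrt K\sum_{j\le t}\omega_jR_{j-1}.$$
The right side is nondecreasing in $t$, and $K=o(d)$. Taking the maximum over earlier times and absorbing the first term gives
$$R_t\le2+C'\nu\sqrt{K/d}\sum_{j\le t}\omega_jR_{j-1}.$$
Grönwall's inequality and $\sum_j\omega_j\le\sqrt6K$ now yield $R_K\le2e^{C''x}$. ∎
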